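# ON THE NUMBER OF LIMITS IN SEQUENTIAL OPTIMALITY CONDITIONS FOR CONVEX POLYNOMIAL VECTOR OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a reflexive Banach space, Lee and Lee characterized the efficient solutions of a convex vector optimization problem by one weak\* limit of a sequence of approximate subgradients. We determine how far this extends to other spaces when the data are polynomial and the ordering and constraint cones are finite-dimensional. Let $X\neq\{0\}$ be a Banach space with $k=\dim X^{**}/X<\infty$, and let $N\ge1$ be the sum of the lengths of the longest chains of faces of the two cones. We prove that $\min\{N-1,k+1\}$ iterated limits of sequences always suffice, and that for every such space and pair of cones some convex quadratic problem needs that many. For $N\ge2$ there is no countable bound if $k=\infty$, or if $k\geq1$ and smooth convex data are admitted.

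*2020 Mathematics Subject Classification.* 90C29, 90C46, 46B10.

*Key words and phrases.* convex vector optimization, efficient solution, sequential optimality condition, quasi-reflexive space, facial reduction.

## 1. Introduction

An efficient solution of a convex vector optimization problem need not satisfy a Kuhn–Tucker condition with strictly positive weights on the objectives. Sequential optimality conditions avoid this difficulty by asking only that the condition hold in the limit. They require no constraint qualification, but they are usually stated in reflexive spaces.

Thibault ([18]), Jeyakumar, Lee and Dinh ([8]), and Boţ, Csetnek and Wanka ([3]) obtained such conditions for scalar problems. Lee and Lee ([9]) treated efficient solutions in a reflexive space $X$. Their condition says that a certain point of $X^*\times\mathbb R$ is the weak\* limit of a sequence from a cone built out of conjugate functions. When that cone is closed, no limit is needed, and they deduced an extension of Isermann's theorem ([5]).

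In a nonreflexive space, weak\* limits of sequences may have to be taken repeatedly to reach the weak\* closure of a convex set. For linear subspaces, one step suffices if $\dim X^{**}/X<\infty$ (Petunin [14], Singer [16]), and otherwise there is no countable bound (Ostrovskii [11]). For convex sets, Ostrovskii ([12]) showed that one step fails in every nonreflexive space. Silber ([15]) then obtained every finite number of steps, and Ostrovskii ([13]) every countable successor ordinal. These results distinguish only whether $\dim X^{**}/X$ is zero, finite or infinite.

Our purpose is to find the exact number of steps for polynomial problems with finite-dimensional cones. If $X\ne\{0\}$ and $\dim X^{**}/X<\infty$, then for $p$ objectives and $m$ inequality constraints the worst case is

$$\min\{\,p+m-1,\ \ 1+\dim X^{**}/X\,\}.$$

For general cones, $p$ and $m$ are replaced by the lengths of the longest chains of faces. In particular, the condition of [9] remains necessary for an unconstrained problem with two convex polynomial objectives on the James space, and it fails for three convex quadratic objectives on every nonreflexive space. We know of no earlier sharp bound of this kind that depends on the value of $\dim X^{**}/X$.

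The upper bound uses the facial reduction of Borwein and Wolkowicz ([2]), for which chains of faces give a standard step count (see [10]). The new point is that, up to norm closure, a reduction step costs a weak\* limit only when it lowers $\dim X^{**}/X$. The lower bound combines the triangular systems of James ([7]) with the inequalities $t_1^2\le0$, $t_2^2\le t_1,\dots$, which are familiar from the theory of error bounds (see [17]).

Section 2 defines the order of a solution and collects tools. Section 3 proves the upper bound, and Section 4 proves that it is attained. Section 5 gives an explicit example and shows that smooth data do not obey the bound. The two transfinite statements, Theorem 4.2 and Example 5.2, are deduced from Ostrovskii's theorems.

## 2. Preliminaries

All spaces are real, and $X$ is a Banach space. A bar denotes **norm** closure. Annihilators are written $L^\perp\subset X^*$ for $L\subset X$, and $M_\perp\subset X$ for $M\subset X^*$. For a convex cone $P$, $P^+$ is the cone of functionals nonnegative on $P$, and $P^{+i}$ is the set of those positive on $P\setminus\{0\}$. A *polynomial* is a constant plus a finite sum of maps $x\mapsto B(x,\dots,x)$ with $B$ bounded and multilinear. *Quadratic* means of degree at most two.

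**Definition 2.1.** (1) Put $k(X)=\dim X^{**}/X$. The space $X$ is *quasi-reflexive* if $k(X)<\infty$.

(2) For a subset $A$ of a dual Banach space, let $A^{(0)}=A$, and let $A^{(\alpha+1)}$ be the set of weak\* limits of sequences in $A^{(\alpha)}$. At limit ordinals take unions.

(3) A *face* of a finite-dimensional closed convex cone $P$ is a nonempty convex subcone $F$ such that $y,y'\in P$ and $y+y'\in F$ imply $y,y'\in F$. Let $\ell(P)$ be the largest $\ell$ for which there is a chain of faces $F_0\subsetneq\dots\subsetneq F_\ell$.

Clearly $\overline A\subset A^{(1)}=(\overline A)^{(1)}$, and $A^{(\alpha)}$ is a convex cone if $A$ is. We have $\ell(P)=0$ exactly when $P$ is a subspace, and $\ell(P)=1$ exactly when $P$ is a half-space of its span. Both $\mathbb R^p_+$ and the cone of positive semidefinite $p\times p$ matrices have $\ell=p$. Faces of a product are products of faces, so $\ell$ is additive on products.

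From now on $Y$ and $Z$ are **finite-dimensional**, $K\subset Y$ is a nonzero pointed closed convex cone, and $T\subset Z$ is a closed convex cone. We allow $Z=\{0\}$. Put

$$N=\ell(K)+\ell(T).$$

We study the problem

$$\textbf{(ACVP)}\qquad\text{Minimize } f(x)\quad\text{subject to } g(x)\in-T.$$

Here $f:X\to Y$ and $g:X\to Z$ are continuous, and are $K$-convex and $T$-convex respectively. That is, $\mu f$ and $\lambda g$ are convex for all $\mu\in K^+$ and $\lambda\in T^+$. Let $S$ be the feasible set. A point $a\in S$ is *efficient* if $x\in S$ and $f(x)-f(a)\in-K$ imply $f(x)=f(a)$.

The cone used in [9] is

$$\Gamma_a=\bigcup_{\lambda\in T^+}\operatorname{epi}(\lambda g)^*+\bigcup_{\mu\in K^+}\big[\operatorname{epi}(\mu f)^*+(0,\mu f(a))\big].$$

By the formula for the conjugate of a sum of continuous convex functions, $(v,r)\in\Gamma_a$ if and only if there are $\mu\in K^+$ and $\lambda\in T^+$ with

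$$v(x)-r\le \mu\big(f(x)-f(a)\big)+\lambda g(x)\qquad\text{for all }x\in X.\tag{2.1}$$

Fix $\theta\in K^{+i}=\operatorname{int}K^+$. Our theorems hold for every choice of $\theta$, and the problems we construct do not depend on it.

**Definition 2.2.** The *order* $\operatorname{ord}(a)$ of $a\in S$ is the least ordinal $\alpha$ such that

$$-(u,u(a))\in\Gamma_a^{(\alpha)}\qquad\text{for some }u\in\partial(\theta f)(a).$$

If there is no such ordinal, we put $\operatorname{ord}(a)=\infty$ and regard this as larger than every ordinal.

The next proposition restates arguments of [9] in this language.

**Proposition 2.1.** *Let $a\in S$.*

(i) *If $\operatorname{ord}(a)\neq\infty$, then $a$ is efficient.*

(ii) *$\operatorname{ord}(a)=0$ if and only if there are $\theta'\in K^{+i}$ and $\lambda\in T^+$ with $0\in\partial(\theta'f)(a)+\partial(\lambda g)(a)$ and $\lambda g(a)=0$.*

(iii) *$\operatorname{ord}(a)\le1$ if and only if there are $u\in\partial(\theta f)(a)$, $\lambda_n\in T^+$, $\mu_n\in K^+$, $\delta_n,\epsilon_n\ge0$, $v_n\in\partial_{\delta_n}(\lambda_ng)(a)$ and $w_n\in\partial_{\epsilon_n}(\mu_nf)(a)$ with*

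$$u+w^*\text{-}\lim_{n}(v_n+w_n)=0,\qquad\delta_n\to0,\quad\epsilon_n\to0,\quad\lambda_ng(a)\to0.\tag{2.2}$$

*Proof.* (i) Let $x\in S$ and $f(x)-f(a)\in-K$. The inequality $v(x)\le r$ holds on $\Gamma_a$ by (2.1), and it passes to weak\* limits. Hence $\theta(f(x)-f(a))\ge u(x-a)\ge0$, which forces $f(x)=f(a)$.

(ii) If (2.1) holds for $-(u,u(a))$, then $x=a$ gives $\lambda g(a)=0$. Thus $-u\in\partial(\mu f+\lambda g)(a)$, and we take $\theta'=\theta+\mu$. Conversely, scale $(\theta',\lambda)$ so that $\mu=\theta'-\theta\in K^+$, and apply the sum rule.

(iii) By the definition of the $\epsilon$-subdifferential, $\Gamma_a$ consists of the pairs

$$\big(v+w,\ (v+w)(a)+\delta+\epsilon-\lambda g(a)\big),\qquad v\in\partial_\delta(\lambda g)(a),\ \ w\in\partial_\epsilon(\mu f)(a).$$

The numbers $\delta$, $\epsilon$ and $-\lambda g(a)$ are nonnegative, so their sum tends to zero exactly when each does. □

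Condition (2.2) is the sequential condition of [9, Theorem 3.1].

We use two known facts. The first is a case of Fenchel duality.

**(F1)** Let $\chi:X\to\mathbb R$ be continuous and convex, let $L$ be a closed subspace, and let $\epsilon\ge0$. If $\chi+\epsilon\|\cdot\|\ge0$ on $L$, then $\chi\ge w+e$ on $X$ for some $w\in L^\perp$ and some $e\in X^*$ with $\|e\|\le\epsilon$.

**(F2)** A quasi-reflexive space $X$ is the direct sum of a reflexive and a separable subspace ([19]). Its dual ball in the weak\* topology is therefore an Eberlein compact ([1]). Consequently, bounded sequences in $X^*$ have weak\* convergent subsequences, and the weak\* closure of a bounded set $A\subset X^*$ equals $A^{(1)}$.

If $L\subset X$ is a closed subspace, then $L^{\perp\perp}\cap X=L$. Hence $k(L)=\dim L^{\perp\perp}/L\le k(X)$.

The first assertion of Lemma 2.1 goes back to [14] and [16]. Lemma 2.2 is a sequential version of [12, Lemma 4].

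**Lemma 2.1.** *Let $X$ be quasi-reflexive, let $M\subset X^*$ be a subspace, and let $L=M_\perp$. Then $M^{(1)}=L^\perp$. If $k(L)=k(X)$, then $\overline M=L^\perp$.*

*Proof.* Put $D=M^\perp\subset X^{**}$, so that $D\cap X=L$. For $w\in L^\perp$, the functional $x+d\mapsto w(x)$ is well defined on $X+D$. It is bounded, because it is bounded on the closed subspace $X$ of finite codimension. Hence, for some $c>0$,

$$w(x)\le c\operatorname{dist}(x,D)=\sup\{v(x):v\in M,\ \|v\|\le c\}\qquad(x\in X).$$

By separation and (F2), $w\in M^{(1)}$. The reverse inclusion is clear.

Finally, $L^{\perp\perp}\subset D$ and $\dim D/L\le k(X)$. If $k(L)=k(X)$, it follows that $D=L^{\perp\perp}$. Then $\overline M=L^\perp$ by the Hahn–Banach theorem. □

**Lemma 2.2.** *Let $L$ be a closed subspace of a quasi-reflexive space $X$, and put $\pi(v,r)=(v|_L,r)$. For $A\subset L^*\times\mathbb R$,*

$$\pi^{-1}(\overline A)\subset\overline{\pi^{-1}(A)},\qquad\pi^{-1}(A^{(1)})\subset(\pi^{-1}(A))^{(1)}.$$

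*Proof.* The first inclusion holds because $\pi$ is open. For the second, let $(w_n,r_n)\in A$ converge weak\* to $(v|_L,r)$. Extend each $w_n$ to $v_n\in X^*$ with the same norm. By (F2), a subsequence of $(v_n)$ converges weak\* to some $v'$, and $v-v'\in L^\perp$. Along this subsequence, $(v_n+v-v',r_n)\in\pi^{-1}(A)$ converges weak\* to $(v,r)$. □

## 3. Optimality conditions

A *system* on $X$ is a pair $(h,P)$, where $P$ is a closed convex cone in a finite-dimensional space $W$, and $h:X\to W$ is a $P$-convex polynomial with $h(0)\in-P$. We attach to it the solution set $C=h^{-1}(-P)$ and two convex cones in $X^*\times\mathbb R$:

$$\Gamma=\{(v,r):v-r\le\lambda h\text{ on }X\text{ for some }\lambda\in P^+\},\qquad\Delta=\{(v,r):v\le r\text{ on }C\}.$$

The cone $\Delta$ is weak\* closed and contains $\Gamma$, so it contains every $\Gamma^{(\alpha)}$. The system satisfies the *Slater condition* if $-h(x)$ lies in the relative interior $\operatorname{ri}P$ for some $x$.

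We begin with the usual alternative of facial reduction.

**Lemma 3.1.** *If the Slater condition holds, then $\Gamma=\Delta$. Otherwise there is $\lambda_0\in P^+\setminus P^\perp$ with $\lambda_0h\ge0$ on $X$.*

*Proof.* For $\lambda\in P^\perp$, both $\lambda h$ and $-\lambda h$ are convex and vanish at $0$, so $\lambda h$ is linear. Thus $X_0=h^{-1}(\operatorname{span}P)$ is a closed subspace, and $X_0^\perp=\{\lambda h:\lambda\in P^\perp\}$. By (F1), an inequality $v-r\le\lambda h$ on $X_0$, with $\lambda\in P^+$, becomes valid on $X$ after an element of $P^\perp$ is added to $\lambda$.

We may therefore assume $X=X_0$ and $W=\operatorname{span}P$. The first assertion is then the Lagrange multiplier theorem under the Slater condition. The second follows by separating the convex set $h(X)+P$ from $-\operatorname{int}P$. □

The next lemma measures the cost of one reduction step.

**Lemma 3.2.** *Let $X$ be quasi-reflexive, and let $\lambda_0\in P^+\setminus P^\perp$ satisfy $\lambda_0h\ge0$ on $X$. Put $F=P\cap\ker\lambda_0$ and $L=h^{-1}(\operatorname{span}F)$. Then $L$ is a closed subspace, $\ell(F)<\ell(P)$, and $(h|_L,F)$ is a system on $L$ with solution set $C$. If $\widetilde\Gamma$ denotes the cone $\Gamma$ of this system and $\pi$ is as in Lemma 2.2, then:*

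(a) $L^\perp\times\{0\}\subset\Gamma^{(1)}$;

(b) $\pi^{-1}(\widetilde\Gamma)\subset\overline{\Gamma^{(1)}}$;

(c) $\pi^{-1}(\widetilde\Gamma)\subset\overline\Gamma$ *if* $k(L)=k(X)$.

*Proof.* Write $q=\lambda_0h$. Since $F$ is a proper face, $\ell(F)<\ell(P)$. If $x\in C$, then $q(x)=0$, and so $h(x)\in-F$. Thus $C=h^{-1}(-F)\subset L$. In particular $h(0)\in-F$, $q(0)=0$ and $q'(0)=0$.

*Step 1.* For each $x$, the function $t\mapsto q(tx)$ is a polynomial of degree at most $\deg q$, and on $[0,1]$ its values lie in $[0,q(x)]$. By equivalence of norms on polynomials of bounded degree, there are constants $c(t)$ with

$$q(tx)\le c(t)\,q(x)\qquad(x\in X,\ t\in\mathbb R).\tag{3.1}$$

Hence the closed convex set $L_1=q^{-1}(0)$ is a subspace.

Let $M_0$ be the convex cone of all $v\in X^*$ such that $v-r\le bq$ for some $r,b\ge0$. Evaluate this inequality at $tx$, apply (3.1), and divide by $|t|$. This shows that $v-r/|t|$ and $-v-r/|t|$ are dominated by multiples of $q$ for every $t\ne0$. So $M_0$ is a subspace and $M_0\times\{0\}\subset\overline\Gamma$.

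Every element of $M_0$ is bounded above on $L_1$, and so vanishes there. If $x\notin L_1$, then $q'(x)\in M_0$ and $q'(x)x\ge q(x)>0$. Therefore $(M_0)_\perp=L_1$.

*Step 2.* Let $\lambda\in F^+$. Since $F^+=\overline{P^++\mathbb R\lambda_0}$, there are $\lambda_n\in P^+$ and $t_n\in\mathbb R$ $(n\ge1)$ with $\lambda_n+t_n\lambda_0\to\lambda$. The map $h$ is bounded on bounded sets, and $q=0$ on $L_1$. Hence

$$\lambda_nh\to\lambda h\quad\text{uniformly on bounded subsets of }L_1.\tag{3.2}$$

In particular $\lambda h$ is convex on $L_1$. Thus $h$ is $F$-convex on $L_1$.

Now let $\lambda\in F^\perp$. Then $\lambda h$ is linear on $L_1$, and agrees there with $\lambda h'(0)$. The pairs $(\lambda_nh'(0),-\lambda_nh(0))$ belong to $\Gamma$ by the gradient inequality. They converge in norm to $(\lambda h'(0),0)$, because $q(0)=0$, $q'(0)=0$ and $\lambda h(0)=0$.

Put $M=M_0+\{\lambda h'(0):\lambda\in F^\perp\}$. Since $\lambda_0\in F^\perp$, we have $L\subset L_1$. It follows that

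$$L=M_\perp\qquad\text{and}\qquad M\times\{0\}\subset\overline\Gamma.$$

So $L$ is a closed subspace, and $(h|_L,F)$ is a system. Lemma 2.1 gives (a). It also gives $L^\perp\times\{0\}\subset\overline\Gamma$ when $k(L)=k(X)$.

*Step 3.* For (b) and (c), it now suffices to prove

$$\pi^{-1}(\widetilde\Gamma)\subset\overline{\Gamma+(L^\perp\times\{0\})}.$$

Let $(v,r)\in\pi^{-1}(\widetilde\Gamma)$, so that $\chi=\lambda h-v+r\ge0$ on $L$ for some $\lambda\in F^+$. Given $\epsilon>0$, choose $\rho$ with $\epsilon\rho\ge\chi(0)+2\epsilon$. By (3.2), for large $n$ the function $\chi_n=\lambda_nh-v+r$ is within $\epsilon$ of $\chi$ on the ball of radius $\rho$ in $L$.

The convex function $\chi_n+\epsilon+\epsilon\|\cdot\|$ is nonnegative on this ball. On its boundary sphere, the function is at least $\epsilon\rho$, hence at least its value at $0$. By convexity it is nonnegative on all of $L$.

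By (F1), there are $w\in L^\perp$ and $e$ with $\|e\|\le\epsilon$ such that $\chi_n+\epsilon\ge w+e$ on $X$. This says that $(v+w+e,r+\epsilon)\in\Gamma$. Since $\epsilon$ was arbitrary, the inclusion follows. □

**Theorem 3.1.** *Let $(h,P)$ be a system on a quasi-reflexive space $X$, and let $k=k(X)$. Then:*

(i) $\Delta=\overline{\Gamma^{(k)}}=\Gamma^{(k+1)}$.

(ii) $\Delta=\Gamma^{(\ell(P))}$.

(iii) *If $\vartheta\in P^+\setminus P^\perp$ and $\vartheta h=0$ on $C$, then $(-\vartheta h'(0),0)\in\Gamma^{(\ell(P)-1)}$.*

*Proof.* We use induction on $\ell(P)$, for all quasi-reflexive spaces at once.

Suppose first that the Slater condition holds, as it always does when $\ell(P)=0$. Then $\Gamma=\Delta$. The hypothesis of (iii) cannot hold in this case, because $\vartheta>0$ on $\operatorname{ri}P$.

Otherwise, apply Lemmas 3.1 and 3.2. If $\widetilde\Delta$ is the cone $\Delta$ of $(h|_L,F)$, then $\Delta=\pi^{-1}(\widetilde\Delta)$. Lemmas 2.2 and 3.2 give

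$$\pi^{-1}(\widetilde\Gamma^{(j)})\subset\Gamma^{(j+1)}\qquad(j\ge1),\tag{3.3}$$

and, for $j\ge0$,

$$\pi^{-1}\Big(\overline{\widetilde\Gamma^{(j)}}\Big)\subset\begin{cases}\overline{\Gamma^{(j)}}&\text{if }k(L)=k,\\[2pt] \overline{\Gamma^{(j+1)}}&\text{if }k(L)<k.\end{cases}\tag{3.4}$$

(i) The induction hypothesis and (3.4) with $j=k(L)$ give $\Delta\subset\overline{\Gamma^{(k)}}$ in both cases. Also $\overline{\Gamma^{(k)}}\subset\Gamma^{(k+1)}\subset\Delta$.

(ii) If $\ell(F)\ge1$, use the induction hypothesis and (3.3). If $\ell(F)=0$, then $F$ is a subspace and $C=L$. In that case $\Delta=L^\perp\times[0,\infty)\subset\Gamma^{(1)}$ by Lemma 3.2(a).

(iii) Put $u=\vartheta h'(0)$. If $\ell(P)=1$, then $P$ is a half-space of its span, so $\vartheta=c\lambda_0+\lambda$ with $c>0$ and $\lambda\in P^\perp$. Since $\lambda_0h'(0)=0$ and $\lambda h$ is linear, we have $u=\lambda h$. Hence $(-u,0)\in\Gamma$. Note also that $u$ vanishes on $h^{-1}(\operatorname{span}P)$.

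Now let $\ell(P)\ge2$. There are three cases.

- If $\vartheta\in F^\perp$, then $\vartheta h=0$ on $L$, so $u\in L^\perp$.
- If $\vartheta\notin F^\perp$ and $\ell(F)=1$, the preceding paragraph applies to $(h|_L,F)$ and again gives $u\in L^\perp$.
- If $\vartheta\notin F^\perp$ and $\ell(F)\ge2$, the induction hypothesis and (3.3) give $(-u,0)\in\Gamma^{(\ell(F))}$.

In the first two cases, $(-u,0)\in\Gamma^{(1)}$ by Lemma 3.2(a). So in all cases $(-u,0)\in\Gamma^{(\ell(P)-1)}$. □

**Theorem 3.2.** *Let $X$ be quasi-reflexive, let $f$ and $g$ be polynomials, and let $a\in S$. The following are equivalent:*

(i) *$a$ is an efficient solution of* **(ACVP)**.

(ii) $\operatorname{ord}(a)\le\min\{N-1,\ k(X)+1\}$.

*For $N=1$, the equivalence holds in every Banach space.*

*Proof.* Proposition 2.1 shows that (ii) implies (i). Conversely, let $a$ be efficient, and put

$$h(x)=\big(f(a+x)-f(a),\ g(a+x)\big),\qquad P=K\times T,\qquad\vartheta=(\theta,0).$$

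Then $\ell(P)=N$ and $\vartheta\in P^+\setminus P^\perp$. Efficiency gives $\vartheta h=0$ on $C$. By Theorem 3.1(iii) and (i), the derivative $u=\theta f'(a)$ satisfies

$$(-u,0)\in\Gamma^{(N-1)}\subset\Delta=\Gamma^{(k(X)+1)}.$$

The weak\* homeomorphism $(v,r)\mapsto(v,r+v(a))$ carries $\Gamma$ onto $\Gamma_a$, and (ii) follows. For $N=1$ we need only the case $\ell(P)=1$ of Theorem 3.1(iii), whose proof uses Lemma 3.1 alone. □

## 4. Sharpness of the conditions

For continuous convex real functions $h_1,\dots,h_p$ on $X$, let $\Gamma(h)$ be the set of $(v,r)$ such that $v-r\le\sum\mu_ih_i$ for some $\mu\in\mathbb R^p_+$. The first lemma transfers examples from the orthant to arbitrary cones.

**Lemma 4.1.** *Let $1\le p\le N$. There are $b_1,\dots,b_p\in K\times T$, with $b_p=(y,0)$ and $y\ne0$, that have the following property. Suppose that $h_1,\dots,h_p$ are continuous, convex and zero at $0$, and that for every $i$ and $x$,*

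$$h_j(x)=0\ \text{ for all }j<i\quad\Longrightarrow\quad h_i(x)\ge0.\tag{4.1}$$

*Then $0$ is an efficient solution of* **(ACVP)** *with $(f,g)=\sum_ih_ib_i$, and the cone $\Gamma_0$ of this problem is contained in $\Gamma(h)$.*

*Proof.* Form a chain of faces $F_0\subsetneq\dots\subsetneq F_N$ of $K\times T$ by running through a longest chain of $K$ and then a longest chain of $T$. Choose $b_i\in F_{p+1-i}\setminus F_{p-i}$. The first step of the chain is in $K$, so $b_p$ can be taken of the stated form. The cone-convexity of $(f,g)$ and the inclusion $\Gamma_0\subset\Gamma(h)$ follow from $b_i\in K\times T$ and (2.1).

Suppose that $z=-\sum_jh_j(x)b_j\in K\times T$, and that $i$ is the first index with $h_i(x)\neq0$. By (4.1), $h_i(x)>0$. Splitting the later coefficients into positive and negative parts, we get

$$z+h_i(x)b_i+\sum_{j>i}h_j(x)^+b_j=\sum_{j>i}h_j(x)^-b_j\in F_{p-i}.$$

Since $F_{p-i}$ is a face, $b_i\in F_{p-i}$, a contradiction. So all $h_i(x)$ vanish, and $f(x)=0$. □

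**Lemma 4.2.** *Let $X\ne\{0\}$, and let $s$ be an integer with $0\le s\le k(X)$. There are $x_0\in X$, $\varphi\in X^*$, and bounded families $x_{i,m}\in X$ and $\psi_{i,n}\in X^*$ $(1\le i\le s;\ m,n\ge1)$ such that*

$$\varphi(x_0)=1,\qquad\varphi(x_{i,m})=\psi_{i,n}(x_0)=0,\qquad\psi_{i,n}(x_{j,m})=\begin{cases}1&\text{if }i=j\text{ and }n\le m,\\0&\text{otherwise.}\end{cases}$$

*Proof.* Choose $x_0$ and $\varphi$ with $\varphi(x_0)=1$. Take $z_1,\dots,z_s\in X^{**}$ linearly independent modulo $X$. After subtracting multiples of $x_0$, we may assume $z_j(\varphi)=0$. Take $\eta_i\in X^{***}$ vanishing on $X$ with $\eta_i(z_j)=\delta_{ij}$.

By Helly's lemma, if $E$ is a Banach space and $\zeta\in E^{**}$, then on any finite subset of $E^*$, $\zeta$ agrees with some element of $E$ of norm at most $\|\zeta\|+1$. We apply this alternately to $E=X^*$ and $E=X$.

At stage $n$, choose $\psi_{i,n}$ agreeing with $\eta_i$ on $x_0$, on all $z_j$, and on all $x_{j,m}$ with $m<n$. Then choose $x_{j,n}$ agreeing with $z_j$ on $\varphi$ and on all $\psi_{i,n'}$ with $n'\le n$. For $n\le m$ we get $\psi_{i,n}(x_{j,m})=\eta_i(z_j)=\delta_{ij}$. For $n>m$ we get $\psi_{i,n}(x_{j,m})=\eta_i(x_{j,m})=0$. The remaining identities are immediate. □

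For $1\le i\le s$, let $\psi_{i,\infty}$ be a weak\* cluster point of $(\psi_{i,n})_n$. It vanishes at $x_0$ and at every $x_{j,m}$. Define

$$\psi_i=\psi_{i,1}-\psi_{i,\infty},\qquad Q_i(x)=\sum_{n\ge1}2^{-n}\big(\psi_{i,n}(x)-\psi_{i,1}(x)\big)^2.$$

Put also $\psi_{s+1}=\varphi$, $Q_{s+1}=\varphi^2$ and $x_{s+1,m}=x_0$. For $1\le i,j\le s+1$ we then have:

- **(P1)** $Q_i(x)=0$ implies $\psi_i(x)=0$.
- **(P2)** If $j\ne i$, then $Q_i$ and $\psi_i$ are invariant under translation by multiples of $x_{j,m}$.
- **(P3)** $\psi_i(x_{i,m})=1$, and $Q_i(x_{i,m})=2^{-m}$ if $i\le s$.

Consider the $s+2$ convex quadratic functions

$$h_1=Q_1,\qquad h_i=Q_i-\psi_{i-1}\quad(2\le i\le s+1),\qquad h_{s+2}=-\varphi.\tag{4.2}$$

**Lemma 4.3.** *For the functions* (4.2), *$(v,0)\in\Gamma(h)^{(s)}$ implies $v(x_0)\le0$.*

*Proof.* For $0\le j\le s$, put

$$D_j=\big\{x\in\operatorname{span}\{x_{i,m}:j<i\le s+1,\ m\ge1\}\ :\ h_i(x)\le0\text{ for all }i\ge j+2\big\}.$$

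We claim that for each $(v,r)\in\Gamma(h)^{(j)}$ there is $c\ge0$ with

$$v(x)\le r+c\,Q_{j+1}(x)\qquad(x\in D_j).\tag{4.3}$$

For $j=0$, this holds because $\sum\mu_ih_i\le\mu_1Q_1$ on $D_0$.

Let $1\le j\le s$, and assume the claim for $j-1$. Let $(v_n,r_n)\in\Gamma(h)^{(j-1)}$, with constants $c_n$, converge weak\* to $(v,r)$. By the uniform boundedness principle,

$$c=\sup_{n,m}|v_n(x_{j,m})|<\infty.$$

Given $x\in D_j$, put $t=Q_{j+1}(x)$ and $\xi_m=x+tx_{j,m}$. By (P2) and (P3),

$$h_{j+1}(\xi_m)=0,\qquad h_i(\xi_m)=h_i(x)\le0\quad(i\ge j+2),\qquad Q_j(\xi_m)=2^{-m}t^2.$$

Thus $\xi_m\in D_{j-1}$, and so

$$v_n(x)=v_n(\xi_m)-t\,v_n(x_{j,m})\le r_n+c_n2^{-m}t^2+ct.$$

Letting first $m\to\infty$ and then $n\to\infty$ proves (4.3).

Finally, $\tau x_0\in D_s$ for every $\tau>0$. With $j=s$ and $r=0$, (4.3) gives $\tau v(x_0)\le c\tau^2$. Divide by $\tau$ and let $\tau\downarrow0$. □

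We can now prove the main result.

**Theorem 4.1.** *Let $X\neq\{0\}$ be a Banach space, and let $K$ and $T$ be any cones as in Section 2.*

(i) *For every integer $s$ with $0\le s\le\min\{N-2,k(X)\}$, some problem* **(ACVP)** *with quadratic $f$ and $g$ has an efficient solution of order at least $s+1$.*

(ii) *If $X$ is quasi-reflexive, the largest order of an efficient solution of a problem* **(ACVP)** *with polynomial $f$ and $g$ is exactly*

$$\min\{\,\ell(K)+\ell(T)-1,\ \ 1+\dim X^{**}/X\,\},$$

*and it is attained with quadratic $f$ and $g$.*

*Proof.* (i) Take the functions (4.2). If $h_1(x)=\dots=h_{i-1}(x)=0$, then repeated use of (P1) gives $\psi_1(x)=\dots=\psi_{i-1}(x)=0$. Hence $h_i(x)\ge0$, and (4.1) holds.

Lemma 4.1 with $p=s+2$ gives a quadratic problem for which $0$ is efficient. The only element $u$ of $\partial(\theta f)(0)$ is $-\theta(y)\varphi$ plus a linear combination of $\psi_1,\dots,\psi_s$. So $-u(x_0)=\theta(y)>0$. By Lemma 4.3, $(-u,0)\notin\Gamma(h)^{(s)}$, and this set contains $\Gamma_0^{(s)}$.

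(ii) For $N\ge2$, combine Theorem 3.2 with (i) for $s=\min\{N-2,k(X)\}$. For $N=1$, Theorem 3.2 gives the value $0$, which is attained by $f=0$, $g=0$. □

It remains to treat spaces that are not quasi-reflexive.

**Lemma 4.4.** *Let $N\ge2$, let $G\subset X^*$ be a norm closed convex cone, and let $\varphi\in X^*\setminus G^{(\alpha)}$. Let $h_1\ge0$ be convex and Fréchet differentiable, with $h_1(0)=0$ and $h_1'(X)\subset G$. Suppose that $\varphi\le0$ on $h_1^{-1}(0)$. Then, for the problem obtained in Lemma 4.1 from $h_1$ and $h_2=-\varphi$, the point $0$ is efficient and $\operatorname{ord}(0)>\alpha$.*

*Proof.* Condition (4.1) holds, and $-\theta f'(0)=\theta(y)\varphi$. If $h_1-v$ is bounded below, Ekeland's principle gives $v\in\overline{h_1'(X)}\subset G$. So the projection of $\Gamma(h)$ to $X^*$ lies in $G-\mathbb R_+\varphi$.

We show by induction that

$$(G-\mathbb R_+\varphi)^{(\beta)}\subset G^{(\beta)}-\mathbb R_+\varphi\qquad(\beta\le\alpha).$$

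Only successor steps need proof. Let $\beta<\alpha$, $w_n\in G^{(\beta)}$ and $t_n\ge0$, and suppose $w_n-t_n\varphi\to v$ weak\*. If $(t_n)$ were unbounded, then $w_n/t_n\to\varphi$ in norm along a subsequence. This would give $\varphi\in G^{(\beta+1)}\subset G^{(\alpha)}$. So a subsequence of $(t_n)$ converges to some $t$, and $v+t\varphi\in G^{(\beta+1)}$.

Since $\varphi\notin G^{(\alpha)}$, the cone $G^{(\alpha)}-\mathbb R_+\varphi$ contains no positive multiple of $\varphi$. Hence $\operatorname{ord}(0)>\alpha$. □

**Theorem 4.2.** *Let $k(X)=\infty$ and $N\ge2$. For every countable ordinal $\alpha$, some problem* **(ACVP)** *with quadratic $f$ and $g$ has an efficient solution of order greater than $\alpha$ (possibly $\infty$).*

*Proof.* We may assume $\alpha\ge1$. By [4], $X$ has a separable closed subspace $E$ that is not quasi-reflexive. By [11], the dual of every such space contains a subspace $M$ with $M^{(\alpha)}\ne M^{(\alpha+1)}=E^*$.

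Let $\widehat M=\{v\in X^*:v|_E\in M\}$, and let $V$ be the union of the weak\* closures of the countable subsets of $\widehat M$. Then $V+E^\perp=V$, and $V$ contains all weak\* cluster points of its sequences. Taking norm-preserving extensions and a cluster point, we see that $V|_E$ is weak\* sequentially closed. It contains $M$, so $V|_E=E^*$.

Choose $\varphi\in V$ with $\varphi|_E\notin M^{(\alpha)}$. Choose $v_n\in\widehat M$ such that $\varphi$ lies in the weak\* closure of $\{v_n:n\ge1\}$, and let $G$ be the norm closed span of the $v_n$. Restriction to $E$ maps $G^{(\alpha)}$ into $(\overline M)^{(\alpha)}=M^{(\alpha)}$. Hence $\varphi\notin G^{(\alpha)}$. Now Lemma 4.4 applies to

$$h_1(x)=\sum_{n\ge1}2^{-n}(1+\|v_n\|^2)^{-1}v_n(x)^2.\qquad\square$$

Theorems 3.2, 4.1 and 4.2 give the exact range of the condition of [9] for polynomial data.

**Corollary 4.1.** *For a Banach space $X\ne\{0\}$ and cones $K$, $T$ as in Section 2, the following are equivalent:*

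(i) *Condition* (2.2) *holds at every efficient solution of every polynomial problem* **(ACVP)**.

(ii) *It holds at every efficient solution of every quadratic problem* **(ACVP)**.

(iii) *$N=1$, or $N=2$ and $X$ is quasi-reflexive, or $X$ is reflexive.*

Scalar programs are the case $Y=\mathbb R$, $K=\mathbb R_+$. Thus, for convex polynomial programs, the sequential multiplier rule with one inequality constraint is valid exactly in quasi-reflexive spaces. With two or more inequality constraints, it is valid exactly in reflexive spaces.

## 5. Examples

The first example makes the two limits explicit in the smallest case where one is not enough.

**Example 5.1.** Let $J$ be the James space of null sequences of finite quadratic variation ([6]). Then $X=J\times\mathbb R$ has $k(X)=1$. Take $K=\mathbb R^3_+$ and $\theta=(1,1,1)$, and consider the unconstrained problem

$$\text{Minimize}\quad f(x,t)=\Big(\sum_{n\ge1}2^{-n}(x_n-x_1)^2,\quad t^2-x_1,\quad -t\Big).$$

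This is (4.2) with $s=1$. Here $\psi_{1,n}$ is the $n$th coordinate, and $x_{1,m}$ is the sequence of $m$ ones followed by zeros. The origin is efficient, and $-u(x,t)=x_1+t$. By Lemma 4.3, condition (2.2) fails.

On the other hand, for $j,n\ge1$ we have

$$t\le jt^2+\frac1{4j},\qquad(j+1)(x_1-x_n)\le j(j+1)^2\,2^nf_1(x,t)+\frac1{4j}.$$

Put $v_{j,n}(x,t)=x_1+t-(j+1)x_n$. Adding the two inequalities and subtracting $jx_1$ gives

$$v_{j,n}-\frac1{2j}\le j(j+1)^2\,2^nf_1+jf_2.$$

Hence $(v_{j,n},1/(2j))\in\Gamma_0$, and

$$(-u,0)=\lim_{j\to\infty}\ w^*\text{-}\lim_{n\to\infty}\Big(v_{j,n},\frac1{2j}\Big).$$

So the origin has order exactly $2$. In the same way, the $s+2$ objectives (4.2) on $J^s\times\mathbb R$ give an efficient solution of order exactly $s+1$, by Lemma 4.3 and Theorem 3.2.

The second example shows that "polynomial" cannot be replaced by "$C^\infty$" in Theorem 3.2.

**Example 5.2.** Let $X$ be nonreflexive, let $N\ge2$, and let $\alpha\ge1$ be a countable ordinal. We construct a problem with $C^\infty$ data that has an efficient solution of order greater than $\alpha$.

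By Theorem 4.2, we may assume that $X$ is quasi-reflexive. By (F2), $X=X_1\oplus E\oplus\mathbb Rx_0$, where $E$ is separable and nonreflexive and $x_0\ne0$. Since $E^{**}$ is separable, so is $E^*$. We extend elements of $E^*$ by zero on the other two summands. Let $\varphi$ vanish on $X_1\oplus E$, with $\varphi(x_0)=1$.

By [13, Theorem 1.1], there is a convex set $A\subset E^*$ whose weak\* closure is strictly larger than $A^{(\alpha)}$. After a translation, $0$ belongs to that closure but not to $A^{(\alpha)}$.

Let $G$ be the norm closed convex cone generated by $\varphi+A$. Dividing the terms of a convergent sequence by their values at $x_0$, we see by induction on $\beta$ that

$$v\in G^{(\beta)},\ \ v(x_0)>0\quad\Longrightarrow\quad \frac{v}{v(x_0)}-\varphi\in(\overline A)^{(\beta)}.$$

Hence $\varphi\notin G^{(\alpha)}$.

Let $(v_n)$ be a norm dense sequence in $\varphi+A$. Let $\sigma$ be a convex $C^\infty$ function on $\mathbb R$ that vanishes on $(-\infty,0]$ and has $\sigma''>0$ exactly on $(0,1)$. Put

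$$h_1(x)=\sum_{n\ge1}2^{-n}\sigma\big(v_n(x)/\|v_n\|\big).$$

Each derivative of $\sigma$ of positive order is bounded, so $h_1$ is Lipschitz and $C^\infty$. It is convex and nonnegative, with $h_1(0)=0$ and $h_1'(X)\subset G$. If $h_1(x)=0$, then $v_n(x)\le0$ for all $n$. This gives $\varphi(x)\le0$, because $\varphi$ lies in the weak\* closure of $\{v_n:n\ge1\}$. Lemma 4.4 now yields the required problem.
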